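\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\D}{\mathcal{D}^s(M)}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Cb}{\mathcal{C}_b^\infty}
\newcommand{\End}{\mathrm{End}}
\newcommand{\ep}{\mathrm{end}}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A two-sided ball-box theorem on groups of Sobolev diffeomorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We prove both halves of the ball-box theorem on the group of $H^s$ diffeomorphisms of a manifold $M$ with bounded geometry, for integers $s>\dim M/2+1$. The sub-Riemannian structure is right-invariant, and its horizontal space is the $H^s$-module generated by finitely many uniformly smooth vector fields. We assume only that their brackets of some length are combinations of shorter ones, with uniformly smooth coefficients. For bracket-generating families on compact manifolds, the upper estimate of the distance is due to Arguill\`ere and Tr\'elat, who left the lower estimate open. We also determine small distances up to a relative error that tends to zero. In the uniformly equiregular case, we construct privileged coordinates and identify the Gromov-Hausdorff tangent cone. Finally, for uniformly bracket-generating families, we describe the reachable set. It is the whole identity component if and only if the vector fields themselves span the tangent space, uniformly outside a compact set.
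\end{abstract}

\tableofcontents

\section{Introduction}

The aim of this paper is to describe the small balls of right-invariant sub-Riemannian distances on groups of diffeomorphisms. Let $\D$ be the identity component of the group of $H^s$ diffeomorphisms of a manifold $M$, and let $e=\mathrm{id}_M$. Given vector fields $X_1,\dots,X_r$ on $M$, a curve of diffeomorphisms is horizontal if it is driven by a time-dependent vector field $\sum_if_i(t)X_i$ with coefficients of class $H^s$. Measuring these coefficients in the $H^s$ norm yields a distance $d_{SR}$ on $\D$.

In finite dimension, the local picture consists of three results of increasing precision. The Chow-Rashevski theorem says that a bracket-generating family connects any two points. The ball-box theorem \cite{NSW,Bellaiche,Gromov} says that a ball of radius $\delta$ has size $\delta^j$ along the brackets of length $j$. Mitchell's theorem \cite{Mitchell,Bellaiche} says that, at a regular point, the rescaled distance converges to that of a Carnot group.

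On groups of diffeomorphisms, the first result and one half of the second are known. Agrachev and Caponigro \cite{AC} proved exact reachability for smooth diffeomorphisms of a compact manifold (see \cite{GS} for manifolds with boundary). For $M$ compact and $(X_1,\dots,X_r)$ bracket-generating, Arguill\`ere and Tr\'elat \cite{AT} proved that there is a $\mathcal{C}^1$ submersion $\phi$, from a neighborhood of $0$ in $H^s(M,\R^m)$ to $\D$, such that $\phi(0)=e$ and
\begin{equation}\label{half}
d_{SR}(e,\phi(u_1,\dots,u_m))\leq C\sum_{l=1}^m\Vert u_l\Vert_s^{1/j_l},
\end{equation}
where $j_1,\dots,j_m$ are the lengths of brackets spanning $TM$. They posed the converse inequality as an open problem, and they pointed to the lack of privileged coordinates as the obstacle. Arguill\`ere \cite{Arg} later extended the upper estimate to a class of Banach manifolds. As far as we know, the lower estimate has remained open.

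\medskip

We solve this problem, for a smooth submersion defined by flows with frozen coefficients. When the submersion is not injective, the right-hand side of \eqref{half} has of course to be minimized over its fibers. Our two-sided estimate holds on manifolds with bounded geometry, compact or not. It requires neither constant rank nor the bracket-generating property, but only a uniform finite type condition, of some order $\kappa$. Under the same condition we compute distances in the ball of radius $\delta$ up to an error $\mathrm{O}(\delta^{1+1/\kappa})$. In the uniformly equiregular case this gives privileged coordinates on $\D$ and a Mitchell theorem, although the balls are not compact.

On a noncompact manifold the boxes are not those suggested by \eqref{half}. The local $H^s$ norms of a component of weight $j$ must form a sequence in $\ell^{2/j}$, whereas the manifold topology only asks for $\ell^2$. As a consequence exact reachability usually fails, and for uniformly bracket-generating families we find exactly when it holds. The exponents $2/j$ were observed in \cite{Arg} on $\ell^2$-products of Heisenberg and Engel groups.

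Our proofs start from the parametrization of horizontal curves used in \cite{AT}, in which each particle carries its own control. We compare the motion of one particle with a motion in a free nilpotent group, an idea that goes back to Rothschild and Stein \cite{RS}. Boxes built on all brackets come from \cite{NSW}, and finite type conditions without the bracket-generating property were used in finite dimension in \cite{Street,MM}. The main point here is to make the comparison exact in both directions, and smooth with respect to the particle, the control and the scale, down to the scale zero. We can then substitute Sobolev functions for the control and for the scale. Letting the scale vary from point to point is what handles noncompact manifolds.

\medskip

Section \ref{sec_frame} sets up the framework. The estimates of the distance are stated in Section \ref{sec_est} and proved in Appendix \ref{app}. Section \ref{sec_reach} is devoted to the reachable set.

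\section{Sub-Riemannian structures generated by vector fields}\label{sec_frame}

We say that a tensor field is of class $\Cb$, or uniformly smooth, if it is bounded together with all its covariant derivatives. Throughout, $(M,g)$ is a connected Riemannian manifold of dimension $d$, without boundary, with bounded geometry: its injectivity radius is positive and its curvature is of class $\Cb$. We fix an integer $s>d/2+1$ and vector fields $X_1,\dots,X_r$ of class $\Cb$. The letters $C$ and $c$ denote large and small positive constants that depend only on the fixed data, and $A\asymp B$ means $cA\leq B\leq CA$.

\subsection{The group $\D$ and local Sobolev norms}

Let $\Gamma^s(TM)$ be the space of $H^s$ vector fields, with norm $\Vert\cdot\Vert_s$. We use the following standard facts (see \cite{ES} and \cite[Section 2.1]{AT}). The group $\D$ is a Hilbert manifold and a connected topological group, with smooth right translations. A chart at $e$ is given by
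$$
\xi\mapsto\varphi_\xi,\qquad \varphi_\xi(x)=\exp_x\xi(x),\qquad \xi\in\Gamma^s(TM),\quad\Vert\xi\Vert_s<c .
$$
The composition $(f,\varphi)\mapsto f\circ\varphi$ is jointly continuous, for $H^s$ functions as well as for $H^s$ vector fields. In particular $f\mapsto f\circ\varphi$ is bounded, locally uniformly in $\varphi$.

Fix $\rho>0$ with $10\rho<\mathrm{inj}(M)$ and a maximal $\rho$-separated family $(x_\alpha)$ in $M$, and set $B_\alpha=B(x_\alpha,2\rho)$. Each $B_\alpha$ meets at most $n_0$ of these balls, and there is a subordinate partition of unity $(\chi_\alpha)$ with uniformly bounded derivatives (see \cite{Shubin}). We denote by $\Vert f\Vert_\alpha$ the $H^s(B_\alpha)$ norm in normal coordinates at $x_\alpha$, so that $\Vert f\Vert_s^2\asymp\sum_\alpha\Vert f\Vert_\alpha^2$. Here $f$ may take values in a separable Hilbert space. The Sobolev embeddings, and hence the usual product estimates, remain valid for such functions.

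Let $F(x,\xi)$ be defined for $x\in M$ and for $\xi$ in a fixed ball around $0$ in a Hilbert space, with values in a Hilbert space. We call $F$ \emph{uniformly smooth} if each of its derivatives is bounded, uniformly over all normal charts of radius $4\rho$. The variable $\xi$ and the value of $F$ may also be tangent vectors at $x$, or points close to $x$; they are then read in the same chart. After shrinking the ball, uniform smoothness is preserved by composition, by solving differential equations, and by the implicit function theorem when the relevant derivative has a uniformly bounded inverse.

\begin{lemma}\label{subst}
Let $F$ be uniformly smooth and let $m\geq0$ be an integer. If $m\geq1$, assume that $F(x,t\xi)=\mathrm{o}(t^{m-1})$ as $t\to0^+$, for all $x$ and $\xi$. Then, for every $\alpha$,
$$
\Vert F(\cdot,f(\cdot))\Vert_\alpha\leq C\Vert f\Vert_\alpha^m\qquad\text{whenever }\Vert f\Vert_\alpha\leq c .
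$$
\end{lemma}

\begin{proof}
We have $\partial_\xi^kF(\cdot,0)=0$ for $k<m$. Taylor's formula thus gives $\vert\partial_x^\gamma\partial_\xi^kF(x,\xi)\vert\leq C\vert\xi\vert^{\max(m-k,0)}$. A derivative of order at most $s$ of $F(x,f(x))$ is a sum of terms
$$
\partial_x^{\gamma}\partial_\xi^kF(x,f).(\partial^{\gamma_1}f,\dots,\partial^{\gamma_k}f),\qquad \vert\gamma_1\vert+\dots+\vert\gamma_k\vert\leq s .
$$
Since $s>d/2$, the Sobolev and H\"older inequalities bound $\sup\vert f\vert$ by $C\Vert f\Vert_\alpha$, and the $L^2$ norm of $\prod_i\vert\partial^{\gamma_i}f\vert$ by $C\Vert f\Vert_\alpha^k$. Each term therefore has $L^2$ norm at most $C\Vert f\Vert_\alpha^{\max(m,k)}$.
\end{proof}

As usual, the same computation applied to Taylor remainders shows that, if $F(\cdot,0)=0$, then $f\mapsto F(\cdot,f(\cdot))$ is a smooth mapping between $H^s$ spaces on $M$, near $0$.

\subsection{The sub-Riemannian distance}

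For $f\in H^s(M,\R^r)$, let $j^sf=(f,\nabla f,\dots,\nabla^sf)$ and
$$
\Vert f\Vert_Q^2=\int_MQ(j^sf,j^sf)\,\d\mathrm{Vol},
$$
where $Q$ is a fixed, uniformly positive definite, symmetric bilinear form of class $\Cb$. The usual $H^s$ norm is an example.

\begin{definition}\label{defH}
The horizontal space is the Hilbert space
$$
\mathcal{H}_e=\Big\{\sum_{i=1}^rf_iX_i\ \Big\vert\ f\in H^s(M,\R^r)\Big\},\qquad
\Vert X\Vert_{\mathcal{H}_e}=\min\Big\{\Vert f\Vert_Q\ \Big\vert\ X=\sum_if_iX_i\Big\}.
$$
A curve $\varphi(\cdot)\in H^1(0,1;\D)$ is horizontal if $\dot\varphi(t)=X(t)\circ\varphi(t)$ with $X(\cdot)\in L^2(0,1;\mathcal{H}_e)$. The distance $d_{SR}(\varphi_0,\varphi_1)\in[0,+\infty]$ is the infimum of $\Vert X(\cdot)\Vert_{L^2(0,1;\mathcal{H}_e)}$ over the horizontal curves from $\varphi_0$ to $\varphi_1$.
\end{definition}

By reparametrization, $d_{SR}$ is also the infimum of the length. It is right-invariant, and the reachable set $\mathcal{R}(e)=\{\varphi\mid d_{SR}(e,\varphi)<+\infty\}$ is a subgroup of $\D$.

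\begin{remark}\label{rem_norm}
Assume that $M$ is compact and that $\Delta=\mathrm{Span}(X_1,\dots,X_r)$ has constant rank. Then $\mathcal{H}_e$ is the space of all $H^s$ sections of $\Delta$. Its norm is equivalent to the $H^s$ norm, and is equal to it if $\Vert f\Vert_Q^2=\Vert\sum_if_iX_i\Vert_s^2+\Vert\Pi f\Vert_s^2$, where $\Pi$ is the pointwise orthogonal projection onto the space of linear relations between the $X_i$. When the rank varies, the module $\mathcal{H}_e$ may be smaller than the space of $H^s$ vector fields with values in $\Delta$. The two spaces are identified in \cite{AT}, where the proof of \eqref{half} uses only the module. For the lower estimate the distinction matters (see Example \ref{ex_pointwise}).
\end{remark}

\begin{lemma}\label{compo}
If $\Vert\xi\Vert_s\leq c$, then $\Vert f\circ\varphi_\xi^{\pm1}\Vert_Q\leq(1+C\Vert\xi\Vert_s)\Vert f\Vert_Q$ for every $f\in H^s(M,\R^r)$.
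\end{lemma}

\begin{proof}
By density we may assume that $f$ and $\xi$ are smooth and compactly supported. The field $V=(\partial_t\varphi_{t\xi})\circ\varphi_{t\xi}^{-1}$ satisfies $\Vert V\Vert_s\leq C\Vert\xi\Vert_s$, and $f_t=f\circ\varphi_{t\xi}^{-1}$ solves $\partial_tf_t+\nabla_Vf_t=0$. Hence $J=j^sf_t$ solves $\partial_tJ+\nabla_VJ=P$, where $P$ is a sum of contractions of bounded tensors with products $\nabla^iV\otimes\nabla^jf_t$, with $i,j\leq s$ and $i+j\leq s+1$. Since $s-1>d/2$, we have $\Vert P\Vert_{L^2}\leq C\Vert V\Vert_s\Vert f_t\Vert_Q$. An integration by parts gives
$$
\Big\vert\frac{\d}{\d t}\Vert f_t\Vert_Q^2\Big\vert=\Big\vert\int_M\Big(\big((\mathrm{div}\,V)Q+\nabla_VQ\big)(J,J)+2Q(P,J)\Big)\d\mathrm{Vol}\Big\vert\leq C\Vert\xi\Vert_s\Vert f_t\Vert_Q^2 .
$$
We conclude by Gronwall's lemma, forward and backward in time.
\end{proof}

\subsection{Controls attached to particles}

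Let $\cL=L^2(0,1;\R^r)$. For $w\in\cL$, let $\ep_x(w)=y(1)$, where $\dot y=\sum_iw_iX_i(y)$ and $y(0)=x$. This mapping is uniformly smooth for small $w$. We denote by $w\sqcup w'$ the concatenation of $w$ and $w'$, each run at double speed.

The space of controls on $\D$ is
$$
\U=L^2(0,1;H^s(M,\R^r))=H^s(M,\cL),\qquad \Vert u\Vert^2=\int_0^1\Vert u(t)\Vert_Q^2\,\d t\asymp\sum_\alpha\Vert u\Vert_\alpha^2 .
$$
An element $u\in\U$ assigns a control $u(x)\in\cL$ to each particle $x$, and we set $\End(u)(x)=\ep_x(u(x))$. Note that $\Vert u\sqcup v\Vert^2=2\Vert u\Vert^2+2\Vert v\Vert^2$. By Lemma \ref{subst} with $m=1$,
\begin{equation}\label{near}
\End(u)=\varphi_\xi\in\D\quad\text{with}\quad\Vert\xi\Vert_s\leq C\Vert u\Vert,\qquad\text{if }\Vert u\Vert\leq c .
\end{equation}

\begin{lemma}\label{lagr}
Let $u\in\U$ with $\Vert u\Vert\leq\delta\leq c$.
\begin{enumerate}
\item If $\Vert v\Vert\leq\delta$, then $d_{SR}(\End(u),\End(u\sqcup v))\leq(1+C\delta)\Vert v\Vert$.
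\item If $d_{SR}(\End(u),\psi)<\eta\leq\delta$, then $\psi=\End(u\sqcup v)$ for some $v\in\U$ with $\Vert v\Vert\leq(1+C\delta)\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first point, set $\varphi(t)=\End(u\sqcup\mathbf{1}_{[0,t]}v)$. By \eqref{near}, $\varphi(t)=\varphi_{\xi(t)}$ with $\Vert\xi(t)\Vert_s\leq C\delta$. We have $\partial_t\xi(t,x)=\sum_iv_i(t,x)\tilde X_i(x,\xi(t,x))$ for uniformly smooth mappings $\tilde X_i$, so $\partial_t\xi\in L^2(0,1;\Gamma^s(TM))$ by Lemma \ref{subst}. Thus $\varphi(\cdot)$ is horizontal, with $X(t)=\sum_i(v_i(t)\circ\varphi(t)^{-1})X_i$, and Lemma \ref{compo} gives the estimate.

For the second point, take a horizontal curve $\varphi(\cdot)$ from $\End(u)$ to $\psi$ with $X(t)=\sum_if_i(t)X_i$ and $\Vert f\Vert<\eta$. Set $v(t)=f(t)\circ\varphi(t)$. If the curve stays in the neighborhood of $e$ of Lemma \ref{compo} during $[0,t)$, then $\Vert\mathbf{1}_{[0,t]}v\Vert\leq C\eta$. Since $\varphi(t)=\End(u\sqcup\mathbf{1}_{[0,t]}v)$, we get $\varphi(t)=\varphi_{\xi(t)}$ with $\Vert\xi(t)\Vert_s\leq C\delta$. For small $\delta$, this bound holds on $[0,1]$ by continuity, and Lemma \ref{compo} applies again.
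\end{proof}

\subsection{Assumptions on the brackets}

Fix an integer $\kappa\geq1$. Let $\g=\g_1\oplus\dots\oplus\g_\kappa$ be the free nilpotent Lie algebra of step $\kappa$ generated by $\g_1=\R^r$, with a Euclidean structure for which the layers are orthogonal. We write $b=\sum_jb_j$ for the decomposition of $b\in\g$, $D_\lambda b=\sum_j\lambda^jb_j$ for the dilations, and $*$ for the Baker-Campbell-Hausdorff product. Let $b\mapsto X_b$ be the linear mapping that sends each bracket of length at most $\kappa$ of the generators to the same bracket of the $X_i$. Define $\beta_x:\g\to T_xM$ by $\beta_xb=X_b(x)$. We consider three assumptions.

\begin{itemize}
\item[$(\mathbf{H}_1)$] \emph{Finite type.} Every bracket of length $\kappa+1$ of the $X_i$ is a linear combination, with $\Cb$ coefficients, of brackets of length at most $\kappa$.
\item[$(\mathbf{H}_2)$] \emph{Uniformly bracket-generating.} We have $\beta_x\beta_x^*\geq c\,\Id$ for every $x\in M$.
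\item[$(\mathbf{H}_3)$] \emph{Uniformly equiregular.} $(\mathbf{H}_2)$ holds and, for every $j$, the restriction of $\beta_x$ to $\g_1\oplus\dots\oplus\g_j$ has constant rank, with nonzero singular values bounded below.
\end{itemize}

Under $(\mathbf{H}_2)$, $\beta$ has the $\Cb$ right inverse $\beta^*(\beta\beta^*)^{-1}$, so $(\mathbf{H}_2)$ implies $(\mathbf{H}_1)$. On a compact manifold, every bracket-generating family satisfies $(\mathbf{H}_2)$ for some $\kappa$, and $(\mathbf{H}_3)$ is the usual equiregularity. Assumption $(\mathbf{H}_1)$ also covers, for instance, generators of a foliation of a compact manifold, and arbitrary left-invariant vector fields on a Lie group with a left-invariant metric.

\section{Estimates of the sub-Riemannian distance}\label{sec_est}

\subsection{The ball-box theorem}

For $b\in\g$, let $E_x(b)$ be the image of $x$ under the time-one flow of $X_b$.

\begin{definition}
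For $a\in H^s(M,\g)$, we set
$$
E(a)(x)=E_x(a(x)),\qquad N(a)=\Big(\sum_\alpha\sum_{j=1}^\kappa\Vert a_j\Vert_\alpha^{2/j}\Big)^{1/2}\in[0,+\infty].
$$
The box of size $\delta$ is $\mathrm{Box}(\delta)=\{a\in H^s(M,\g)\mid N(a)<\delta\}$.
\end{definition}

The mapping $E$ is smooth from a neighborhood of $0$ in $H^s(M,\g)$ to $\D$, with $E(0)=e$ and $\d E(0).a=\beta a$. Under $(\mathbf{H}_2)$ it is therefore a submersion near $0$. Small boxes lie in this neighborhood, because $\Vert a\Vert_s\leq CN(a)$ when $N(a)\leq1$.

\begin{theorem}\label{ballbox}
Assume $(\mathbf{H}_1)$. There exist $C,\delta_0>0$ such that, for every $\delta\in(0,\delta_0]$,
$$
E(\mathrm{Box}(\delta/C))\subset\{\varphi\in\D\mid d_{SR}(e,\varphi)<\delta\}\subset E(\mathrm{Box}(C\delta)).
$$
\end{theorem}

\begin{remark}
Let $M$ be compact and let $(\mathbf{H}_2)$ hold. Choose a basis of $\g$ made of brackets, of lengths $j_1,\dots,j_m$, and identify $\g$ with $\R^m$. Theorem \ref{ballbox} then says that, for every $\varphi$ in a neighborhood of $e$ in $\D$,
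$$
d_{SR}(e,\varphi)\asymp\inf\Big\{\sum_{l=1}^m\Vert u_l\Vert_s^{1/j_l}\ \Big\vert\ E(u_1,\dots,u_m)=\varphi\Big\}.
$$
This is \eqref{half} together with its converse, for the submersion $\phi=E$. The statement is unchanged if the norm of $\mathcal{H}_e$ is replaced with an equivalent one.
\end{remark}

\begin{example}\label{ex_pointwise}
On $M=\R^2/(2\pi\mathbb{Z})^2$, let $X_1=\partial_x$, $X_2=\sin^3x\,\partial_y$ and $\kappa=4$. Let $\varphi(x,y)=(x,y+\varepsilon)$. If $\varphi=E(a)$ with $N(a)$ small, then along the integral curve of $X_{a(0,0)}$ from the origin we have $\vert x\vert\leq CN(a)$ and $\vert\dot y\vert\leq CN(a)^4$. Hence $N(a)\geq c\varepsilon^{1/4}$. Now replace $\mathcal{H}_e$ with the space of all $H^s$ vector fields with values in $\mathrm{Span}(X_1,X_2)$, with the $H^s$ norm. This space contains the module generated by $\partial_x$ and $\sin x\,\partial_y$, which has step $2$, so the new distance from $e$ to $\varphi$ is $\mathrm{O}(\varepsilon^{1/2})$. Thus, when the rank varies, Theorem \ref{ballbox} may fail for that larger space.
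\end{example}

\subsection{Sharp asymptotics}

The multiplicative constants of Theorem \ref{ballbox} can be removed by replacing $N$ with a suitable homogeneous distance. For $w\in\cL$, let $S(w)\in\g$ be the end-point of the curve in the group $(\g,*)$ that starts at $0$ and has left-invariant velocity $w(t)\in\g_1$. Its component $S_j$ is a continuous homogeneous polynomial of degree $j$ on $\cL$, and
$$
S(w\sqcup w')=S(w)*S(w').
$$
For $u\in\U$, we set $S(u)(x)=S(u(x))$. Since $H^s(B_\alpha)$ is an algebra,
$$
\G=\{a\in H^s(M,\g)\mid N(a)<+\infty\}
$$
is a group for the pointwise product $*$. We endow it with the left-invariant sub-Riemannian distance
$$
d_\G(a,a')=\inf\{\Vert v\Vert\mid v\in\U,\ a*S(v)=a'\}.
$$
For given $r$, $\kappa$ and $Q$, this metric group does not depend on the vector fields $X_i$.

\begin{theorem}\label{sharp}
Assume $(\mathbf{H}_1)$. We have $d_\G(0,a)\asymp N(a)$ on $\G$. Moreover, there exist $C,\delta_0>0$ such that the following holds for all $\delta\in(0,\delta_0]$ and $a\in\G$ with $d_\G(0,a)\leq\delta$.
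\begin{enumerate}
\item If $d_\G(0,a')\leq\delta$, then $d_{SR}(E(a),E(a'))\leq d_\G(a,a')+C\delta^{1+1/\kappa}$.
\item If $d_{SR}(e,\psi)\leq\delta$, then $\psi=E(a')$ for some $a'\in\G$ such that $d_\G(a,a')\leq d_{SR}(E(a),\psi)+C\delta^{1+1/\kappa}$.
\end{enumerate}
In particular, as $d_{SR}(e,\psi)\to0$,
$$
\inf\{d_\G(0,a)\mid E(a)=\psi\}=d_{SR}(e,\psi)\big(1+\mathrm{O}(d_{SR}(e,\psi)^{1/\kappa})\big).
$$
\end{theorem}

\subsection{Privileged coordinates and tangent cone}

In this subsection we assume $(\mathbf{H}_3)$. The spaces $\Delta^j_x=\beta_x(\g_1\oplus\dots\oplus\g_j)$ form subbundles of $TM$. The bracket of vector fields makes $\n_x=\bigoplus_j\Delta_x^j/\Delta_x^{j-1}$ a graded nilpotent Lie algebra. We identify its $j$-th layer with the orthogonal complement of $\Delta_x^{j-1}$ in $\Delta_x^j$, so that $\n_x=T_xM$ as a vector space. The notations $z_j$, $D_\lambda$, $*$ and $N$ then apply to vector fields $z$.

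Sending $b\in\g_j$ to $\beta_xb$ modulo $\Delta_x^{j-1}$ defines a surjective graded Lie algebra morphism $\pi_x:\g\to\n_x$. Let $\sigma_x=\pi_x^*(\pi_x\pi_x^*)^{-1}$, which is a graded linear right inverse of $\pi_x$. By $(\mathbf{H}_3)$, $\pi$, $\sigma$ and the projections onto the layers are of class $\Cb$. We set
$$
\theta_x(z)=E_x(\sigma_xz)\quad(z\in T_xM),\qquad\Theta(z)=E(\sigma z)\quad(z\in\Gamma^s(TM)).
$$
The differential $\d\theta_x(0)=\beta_x\sigma_x$ is bounded, triangular and unipotent. Hence $\theta_x$ is a diffeomorphism on a ball whose radius does not depend on $x$, and $\Theta$ is a smooth chart of $\D$ at $e$, defined for $\Vert z\Vert_s<c$.

The set $\widehat{\mathcal{D}}=\pi(\G)=\{z\in\Gamma^s(TM)\mid N(z)<+\infty\}$ is a group for the pointwise product. Its first layer is $\mathcal{H}_e$, and the corresponding left-invariant sub-Riemannian distance is
$$
\hat d(z,z')=\inf\{\Vert v\Vert\mid v\in\U,\ z*\pi S(v)=z'\}.
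$$
It satisfies $\hat d(D_\lambda z,D_\lambda z')=\lambda\hat d(z,z')$ for $\lambda>0$.

\begin{theorem}\label{cone}
Assume $(\mathbf{H}_3)$. There exist $C,\delta_0>0$ with the following properties.
\begin{enumerate}
\item The chart $\Theta$ covers the ball $\{d_{SR}(e,\cdot)\leq\delta_0\}$. For $z$ in its domain,
$$
d_{SR}(e,\Theta(z))\asymp N(z)
$$
as soon as one of the two sides is at most $\delta_0$.
\item If $\delta\leq\delta_0$, $\hat d(0,z)\leq\delta$ and $\hat d(0,z')\leq\delta$, then
$$
\vert d_{SR}(\Theta(z),\Theta(z'))-\hat d(z,z')\vert\leq C\delta^{1+1/\kappa}.
$$
\end{enumerate}
Consequently, $(\mathcal{R}(e),d_{SR}/\delta,e)$ converges to $(\widehat{\mathcal{D}},\hat d,0)$ in the pointed Gromov-Hausdorff sense as $\delta\to0$.
\end{theorem}

When $M$ is compact, the first point reads $d_{SR}(e,\Theta(z))\asymp\sum_j\Vert z_j\Vert_s^{1/j}$ for all small $z$, with no infimum. Thus $\Theta$ is a system of privileged coordinates on $\D$.

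Theorems \ref{ballbox}, \ref{sharp} and \ref{cone} are proved together in Appendix \ref{app}.

\section{Reachability on manifolds with bounded geometry}\label{sec_reach}

For compact $M$, condition \eqref{ell} below is void, and the next theorem reduces to the exact reachability result of \cite{AT}.

\begin{theorem}\label{reach}
Assume $(\mathbf{H}_2)$.
\begin{enumerate}
\item The group $\mathcal{R}(e)$ is dense in $\D$. A diffeomorphism $\varphi\in\D$ belongs to it if and only if $\varphi=E(a)$ outside a compact set, for some $a\in\G$. Under $(\mathbf{H}_3)$, one can take $a=\sigma z$ with $z\in\widehat{\mathcal{D}}$.
\item We have $\mathcal{R}(e)=\D$ if and only if there exist a compact set $K\subset M$ and $c>0$ such that
\begin{equation}\label{ell}
\sum_{i=1}^rg(X_i(x),p)^2\geq c\vert p\vert^2\qquad\text{for all }x\notin K,\ p\in T_xM .
\end{equation}
In that case $d_{SR}$ induces the manifold topology of $\D$.
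\end{enumerate}
\end{theorem}

\begin{proof}
Let $\beta^-$ be any $\Cb$ right inverse of $\beta$. For $\Vert\xi\Vert_s<c$, we solve $E_x(\beta_x^-p)=\exp_x\xi(x)$ for $p\in T_xM$ by the implicit function theorem. With Lemma \ref{subst}, this gives
\begin{equation}\label{section}
\varphi_\xi=E(a),\qquad a(x)\in\mathrm{Range}(\beta_x^-),\qquad\Vert a\Vert_\alpha\leq C\Vert\xi\Vert_\alpha .
\end{equation}

We first consider compactly supported diffeomorphisms. If $\xi\to0$ with support in a fixed compact set, then $N(a)\to0$ in \eqref{section}, so $\varphi_\xi$ is eventually reachable by Theorem \ref{ballbox}. If $\xi$ is compactly supported and $\Vert\xi\Vert_s<c$, then $\varphi_\xi$ is a product of factors $\varphi_{t'\xi}\circ\varphi_{t\xi}^{-1}$ that are supported in $\mathrm{supp}\,\xi$ and arbitrarily close to $e$. Hence it is reachable too. Let $\mathcal{D}_c\subset\mathcal{R}(e)$ be the group generated by these $\varphi_\xi$. Its closure is a subgroup containing a neighborhood of $e$, so $\mathcal{D}_c$ is dense. If $\varphi\in\D$ is compactly supported, choose $\psi\in\mathcal{D}_c$ such that $\varphi\circ\psi^{-1}$ is close to $e$. This diffeomorphism is compactly supported, so it is one of the generators, and $\varphi\in\mathcal{D}_c$.

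In what follows, $\chi$ is the sum of the $\chi_\alpha$ over a large finite set of indices. Suppose that $\varphi=E(a)$ outside a compact set, with $a\in\G$. Then $a'=(1-\chi)a$ has small $N(a')$, so $E(a')\in\mathcal{R}(e)$. Since $E(a')^{-1}\circ\varphi$ is compactly supported, $\varphi\in\mathcal{R}(e)$.

Conversely, let $\varphi(\cdot)$ be a horizontal curve from $e$ to $\varphi$, with $X(t)=\sum_if_i(t)X_i$ and $f\in\U$. The control $u(t)=f(t)\circ\varphi(t)$ belongs to $\U$, and $\varphi=\End(u)$. The control $u'=(1-\chi)u$ is small, and $\varphi=\End(u')$ outside $\mathrm{supp}\,\chi$. By Lemma \ref{lagr} and Theorem \ref{ballbox}, $\End(u')=E(a)$ with $a\in\G$. Under $(\mathbf{H}_3)$ we use Theorem \ref{cone} instead. This proves the first point.

Assume \eqref{ell}. Outside $K$, the restriction of $\beta$ to $\g_1$ has a $\Cb$ right inverse. Gluing it to $\beta^*(\beta\beta^*)^{-1}$ with a cut-off function, we may choose $\beta^-$ with values in $\g_1$ outside a compact set. The components $a_2,\dots,a_\kappa$ in \eqref{section} are supported in this fixed set, so $N(a)\leq C\Vert\xi\Vert_s^{1/\kappa}$. Hence every ball of $d_{SR}$ centered at $e$ is a neighborhood of $e$, and the open subgroup $\mathcal{R}(e)$ is all of $\D$. By Theorem \ref{ballbox}, every neighborhood of $e$ also contains such a ball, so the two topologies agree.

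Assume finally that \eqref{ell} fails. There exist points $y_n\to\infty$, at mutual distances larger than $10\rho$, and unit vectors $p_n\in T_{y_n}M$ such that $\sum_ig(X_i(y_n),p_n)^2\leq n^{-2}$. Choose vector fields $\xi_n$, supported in $B(y_n,\rho)$ and bounded in $H^s$, with $\xi_n(y_n)=p_n$. For small $\eta>0$, the field $\xi=\eta\sum_n\xi_n/n$ defines an element $\varphi_\xi$ of $\D$. Suppose that $\varphi_\xi=E(a)$ outside a compact set, with $a\in\G$. Pick $\alpha_n$ with $y_n\in B_{\alpha_n}$. These indices are distinct, so $\nu_n=\max_j\Vert a_j\Vert_{\alpha_n}^{1/j}$ is square summable. For large $n$, we have $\xi(y_n)=\beta_{y_n}a_1(y_n)+\mathrm{O}(\nu_n^2)$. Taking the inner product with $p_n$ gives
$$
\frac{\eta}{n}\leq C\frac{\nu_n}{n}+C\nu_n^2 .
$$
The right-hand side is summable and the left-hand side is not. Hence $\varphi_\xi\notin\mathcal{R}(e)$.
\end{proof}

\begin{example}
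Let $M$ be a Carnot group of step $\kappa$, with a left-invariant metric for which the layers are orthogonal, and let $(X_i)$ be a left-invariant basis of the first layer. Then $(\mathbf{H}_3)$ holds and, in the left trivialization, $\Theta(z)(x)=x\cdot\exp z(x)$. For $z$ small in $H^s$, this diffeomorphism is reachable if and only if $(\Vert z_j\Vert_\alpha)_\alpha\in\ell^{2/j}$ for every $j$. On the Heisenberg group, with central direction $Z$, a small vertical displacement $x\mapsto x\cdot\exp(f(x)Z)$ is thus reachable exactly when $\sum_\alpha\Vert f\Vert_\alpha<+\infty$. When this sum is small, it is comparable to the squared distance to $e$.
\end{example}

\section{Conclusion}

For horizontal modules of finite type, the small balls of $\D$ are images of explicit boxes, and the distance is given to first order by a group of nilpotent-valued Sobolev mappings. In the uniformly equiregular case, the tangent cone is the group $\widehat{\mathcal{D}}$, whose product is pointwise.

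We do not know whether a unique tangent cone exists without equiregularity. We have also not described the balls when the horizontal space consists of all $H^s$ fields with values in a distribution of varying rank; Example \ref{ex_pointwise} shows that the answer is different there.

\appendix
\section{Proof of Theorems \ref{ballbox}, \ref{sharp} and \ref{cone}}\label{app}

We assume $(\mathbf{H}_1)$ and proceed in seven steps. The first three concern a single particle.

\paragraph{Step 1: Differential of an exponential mapping.}
The following formula is a form of Cartan's structure equation. Differential equations of this kind were applied to sub-Riemannian balls in \cite{TW,Street}.

\begin{lemma}\label{cartan}
Let $b\mapsto Z_b$ be a linear mapping from a finite-dimensional space $V$ to smooth vector fields near $x$. Assume that $[Z_b,Z_{b'}](y)=Z_{\mu_y(b,b')}(y)$, where $\mu_y:V\times V\to V$ is bilinear and smooth in $y$. Let $\theta(b)$ be the image of $x$ under the time-one flow of $Z_b$. Then, for small $b$,
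$$
\d\theta(b).b'=Z_{A(b)b'}(\theta(b)),
$$
where $A(b)b'=W(1)$ and
\begin{equation}\label{W}
W'(\tau)=b'-\mu_{\theta(\tau b)}(b,W(\tau)),\qquad W(0)=0 .
\end{equation}
\end{lemma}

\begin{proof}
In coordinates, $Y(\tau)=\partial_\varepsilon\theta(\tau(b+\varepsilon b'))_{\vert\varepsilon=0}$ solves $Y'=\d Z_b.Y+Z_{b'}$ along $\theta(\tau b)$, with $Y(0)=0$. The vector $Z_{W(\tau)}(\theta(\tau b))$ vanishes at $\tau=0$, and its derivative is
$$
Z_{W'}+\d Z_W.Z_b=Z_{b'}-[Z_b,Z_W]+\d Z_W.Z_b=Z_{b'}+\d Z_b.Z_W .
$$
It is therefore equal to $Y(\tau)$.
\end{proof}

For left-invariant vector fields on a nilpotent group, $\mu$ is the Lie bracket and $A$ is the unipotent operator $A_0(b)=\int_0^1\exp(-\tau\,\mathrm{ad}_b)\,\d\tau$. In particular $S(w)=\hat b(1)$, where
\begin{equation}\label{nil}
A_0(\hat b)\,\partial_t\hat b=w,\qquad\hat b(0)=0 .
\end{equation}

\paragraph{Step 2: An exact logarithm of the end-point mapping.}

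\begin{lemma}\label{log}
There exist uniformly smooth $\g$-valued mappings $\Lambda(x,w)$ and $R(x,w)$, defined for $\Vert w\Vert_\cL<c$, such that
$$
\ep_x(w)=E_x(\Lambda(x,w)),\qquad E_x(S(w))=E_{\ep_x(w)}(R(x,w)),
$$
and $\vert\Lambda(x,w)-S(w)\vert+\vert R(x,w)\vert\leq C\Vert w\Vert_\cL^{\kappa+1}$.
\end{lemma}

\begin{proof}
By $(\mathbf{H}_1)$ and induction, a bracket of any length is a $\Cb$ combination of brackets of length at most $\kappa$. Lemma \ref{cartan} thus applies to $b\mapsto X_b$, with $\mu$ of class $\Cb$, and we may choose
\begin{equation}\label{mu}
\mu_y(b,b')=[b,b']\qquad\text{for }b\in\g_i,\ b'\in\g_j,\ i+j\leq\kappa .
\end{equation}
The resulting operator $A(x,b)$ is uniformly smooth and $A(x,0)=\Id$, so it is uniformly invertible for $\vert b\vert<c$. If a curve $b(\cdot)$ in this ball solves
\begin{equation}\label{lift}
A(x,b(t))\,\dot b(t)=h(t),
\end{equation}
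then $y(t)=E_x(b(t))$ solves $\dot y=X_{h(t)}(y)$. Take $h=w$ and $b(0)=0$, and set $\Lambda(x,w)=b(1)$. This gives the first identity.

Let $\varepsilon=\Vert w\Vert_\cL$. The system \eqref{nil} is triangular and homogeneous, so
$$
\vert\hat b_j(t)\vert\leq C\varepsilon^j,\qquad\vert\partial_t\hat b_j(t)\vert\leq C\varepsilon^{j-1}\vert w(t)\vert .
$$
Fix $t$. Let $W$ solve \eqref{W} for the pair $(\hat b(t),\partial_t\hat b(t))$, and let $W_0$ solve the same equation with the Lie bracket of $\g$ in place of $\mu$. Then $W_0(1)=w(t)$, and the $j$-th component of $W_0(\tau)$ is bounded by $C\varepsilon^{j-1}\vert w(t)\vert$. By \eqref{mu}, for every $y$,
$$
\vert\mu_y(\hat b,W_0)-[\hat b,W_0]\vert\leq C\varepsilon^\kappa\vert w(t)\vert .
$$
Gronwall's lemma in the variable $\tau$ gives
$$
\vert A(x,\hat b)\,\partial_t\hat b-w(t)\vert=\vert W(1)-W_0(1)\vert\leq C\varepsilon^\kappa\vert w(t)\vert .
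$$
So $\hat b$ solves \eqref{lift} with $h=w$, up to an error of size $C\varepsilon^{\kappa+1}$ in $L^1(0,1)$. Gronwall's lemma in the variable $t$ gives $\vert\Lambda(x,w)-S(w)\vert\leq C\varepsilon^{\kappa+1}$.

Now let $h\in\g$ be constant, and let $\Psi(x,b,h)$ be the value at time $1$ of the solution of \eqref{lift} starting at $b$. We have
$$
E_x(\Psi(x,b,h))=E_{E_x(b)}(h),\qquad\Psi(x,b,0)=b,\qquad\partial_h\Psi(x,0,0)=\Id .
$$
By the implicit function theorem, for small $b$ and $b'$ the equation $\Psi(x,b,h)=b'$ has a uniformly smooth solution $h(x,b,b')$, which vanishes when $b=b'$. We take $R(x,w)=h(x,\Lambda(x,w),S(w))$.
\end{proof}

\paragraph{Step 3: A right inverse that is smooth in the scale.}

\begin{lemma}\label{inverse}
There exists a uniformly smooth mapping $U(x,\lambda,b)\in\cL$, defined for $\lambda\in\R$ and $b\in\g$ with $\vert\lambda\vert,\vert b\vert<c$, such that
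$$
\Lambda(x,\lambda U(x,\lambda,b))=D_\lambda b\qquad\text{and}\qquad S(U(x,0,b))=b .
$$
\end{lemma}

\begin{proof}
We begin with the classical construction of a regular loop. By the Chow-Rashevski theorem, $\g$ is the union of the images under $S$ of countably many finite-dimensional spaces of piecewise constant controls. By Sard's theorem, $\d S(w_1)$ is onto for some $w_1$. Let $\check w_1(t)=-w_1(1-t)$ and $w_0=w_1\sqcup\check w_1$. Since $S(w\sqcup\check w_1)=S(w)*(-S(w_1))$, we have $S(w_0)=0$, and $\d S(w_0)$ has a linear right inverse $L:\g\to\cL$.

The derivatives of order at most $\kappa$ of $\Lambda-S$ vanish at $w=0$. Taylor's formula with integral remainder gives
$$
\Lambda(x,\lambda w)=D_\lambda S(w)+\lambda^{\kappa+1}\Xi(x,\lambda,w),
$$
where $\Xi$ is uniformly smooth for $\Vert w\Vert_\cL<\Vert w_0\Vert_\cL+1$ and small $\lambda$. The operator $\lambda^{\kappa+1}D_{1/\lambda}$ is polynomial in $\lambda$ and vanishes at $\lambda=0$. Hence
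$$
F(x,\lambda,h)=D_{1/\lambda}\Lambda(x,\lambda(w_0+Lh))
$$
extends to $\lambda=0$ as a uniformly smooth mapping, with $F(x,0,h)=S(w_0+Lh)$. In particular $F(x,0,0)=0$ and $\partial_hF(x,0,0)=\Id$. We solve $F(x,\lambda,h)=b$ for $h$ and set $U=w_0+Lh$.
\end{proof}

\paragraph{Step 4: Choice of the scale and construction of controls.}
On a compact manifold a constant scale $\lambda$, proportional to $N(a)$, would suffice. In general we use a slowly varying one, built like the frequency envelopes of \cite{Tao}.

\begin{lemma}\label{scale}
For every $\eta>0$ there exists $C_\eta$ such that, for every $a\in\G\setminus\{0\}$, there is a smooth function $\lambda:M\to(0,+\infty)$ with
$$
\sup_\alpha\Vert D_{1/\lambda}a\Vert_\alpha\leq\eta\qquad\text{and}\qquad\sum_\alpha\Vert\lambda\Vert_\alpha^2\leq C_\eta N(a)^2 .
$$
\end{lemma}

\begin{proof}
Let $\nu_\alpha=\max_j\Vert a_j\Vert_\alpha^{1/j}$. Write $\alpha'\sim\alpha$ if $B_{\alpha'}$ meets $B_\alpha$. The operator $(T\nu)_\alpha=\sum_{\alpha'\sim\alpha}\nu_{\alpha'}$ has norm at most $n_0$ on $\ell^2$. The sequence $q=\sum_{k\geq0}(2n_0)^{-k}T^k\nu$ satisfies
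$$
q\geq\nu,\qquad\Vert q\Vert_{\ell^2}\leq2N(a),\qquad Tq\leq2n_0q .
$$
Thus $q_{\alpha'}\leq2n_0q_\alpha$ whenever $\alpha'\sim\alpha$, and all the $q_\alpha$ are positive because $M$ is connected. Set $\lambda=C_1\sum_\alpha q_\alpha\chi_\alpha$, with $C_1\geq1$. On $B_\alpha$ we have $\lambda\asymp C_1q_\alpha$, and the derivatives of $\lambda$ of order at most $s$ are bounded by $CC_1q_\alpha$. Therefore
$$
\Vert\lambda\Vert_\alpha\leq CC_1q_\alpha,\qquad\Vert\lambda^{-j}a_j\Vert_\alpha\leq C(C_1q_\alpha)^{-j}\nu_\alpha^j\leq C/C_1,
$$
with $C$ independent of $C_1$. It remains to take $C_1$ large.
\end{proof}

\begin{lemma}\label{steer}
Let $a\in\G$.
\begin{enumerate}
\item There exists $v\in\U$ such that $\Vert v\Vert\leq CN(a)$ and $S(v)=a$.
\item If $N(a)\leq c$ and $\Vert u\Vert\leq c$, there exists $v\in\U$ such that $\Vert v\Vert\leq CN(a)$ and $\Lambda(\End(u)(x),v(x))=a(x)$ for every $x$. In particular,
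$$
\End(u\sqcup v)(x)=E_{\End(u)(x)}(a(x)).
$$
\end{enumerate}
\end{lemma}

\begin{proof}
If $a=0$, take $v=0$. Otherwise fix a small $\eta$, take $\lambda$ from Lemma \ref{scale}, and let $b=D_{1/\lambda}a$. In the two cases we set, respectively,
$$
v(x)=\lambda(x)\,U(x,0,b(x)),\qquad v(x)=\lambda(x)\,U\big(\ep_x(u(x)),\lambda(x),b(x)\big).
$$
In the second case $\Vert u\Vert_\alpha$ and $\Vert\lambda\Vert_\alpha$ are small for every $\alpha$, provided that $c$ is small enough. The identities follow from Lemma \ref{inverse}. By Lemma \ref{subst} with $m=0$, the factor $U(\cdots)$ is bounded in $H^s(B_\alpha,\cL)$, uniformly in $\alpha$. Hence $\Vert v\Vert_\alpha\leq C\Vert\lambda\Vert_\alpha$, and we sum the squares.
\end{proof}

\paragraph{Step 5: Proof of Theorem \ref{ballbox}.}
For $\Vert u\Vert\leq c$, write $\Lambda(u)(x)=\Lambda(x,u(x))$ and $R(u)(x)=R(x,u(x))$. Lemmas \ref{subst} and \ref{log} give $\End(u)=E(\Lambda(u))$ and
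\begin{equation}\label{loc}
\Vert S_j(u)\Vert_\alpha\leq C\Vert u\Vert_\alpha^j,\qquad\Vert\Lambda(u)-S(u)\Vert_\alpha+\Vert R(u)\Vert_\alpha\leq C\Vert u\Vert_\alpha^{\kappa+1}.
\end{equation}
In particular, $N(S(u))+N(\Lambda(u))\leq C\Vert u\Vert$.

If $d_{SR}(e,\varphi)<\delta$, then by Lemma \ref{lagr} we have $\varphi=\End(v)$ with $\Vert v\Vert\leq2\delta$. Hence $\varphi=E(\Lambda(v))\in E(\mathrm{Box}(C\delta))$. Conversely, if $N(a)$ is small, Lemma \ref{steer} with $u=0$ gives $E(a)=\End(v)$ with $\Vert v\Vert\leq CN(a)$. By Lemma \ref{lagr}, $d_{SR}(e,E(a))\leq CN(a)$. \qed

\paragraph{Step 6: Proof of Theorem \ref{sharp}.}
By homogeneity, the inequality $N(S(u))\leq C\Vert u\Vert$ holds for all $u\in\U$. Together with the first point of Lemma \ref{steer}, it gives $d_\G(0,a)\asymp N(a)$.

\begin{lemma}\label{close}
Let $\Vert u\Vert\leq1$, and let $a,a'\in\G$ satisfy $\Vert a_j\Vert_\alpha\leq C_0\Vert u\Vert_\alpha^j$ and $\Vert a_j'-a_j\Vert_\alpha\leq C_0\Vert u\Vert_\alpha^{j+1}$ for all $j$ and $\alpha$. Then $d_\G(a,a')\leq C\Vert u\Vert^{1+1/\kappa}$, with $C$ depending on $C_0$.
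\end{lemma}

\begin{proof}
The $j$-th component of $(-a)*a'$ is a polynomial in $(a,a'-a)$, homogeneous of weighted degree $j$, which vanishes when $a'=a$. Each of its monomials thus contains a component of $a'-a$, and has $H^s(B_\alpha)$ norm at most $C\Vert u\Vert_\alpha^{j+1}$. Hence
$$
N((-a)*a')^2\leq C\sum_{\alpha,j}\Vert u\Vert_\alpha^{2+2/j}\leq C\Vert u\Vert^{2+2/\kappa},
$$
and the result follows by left-invariance.
\end{proof}

We claim that, for $\Vert u\Vert\leq c$,
\begin{equation}\label{key}
d_\G(S(u),\Lambda(u))+d_{SR}(\End(u),E(S(u)))\leq C\Vert u\Vert^{1+1/\kappa}.
\end{equation}
The first term is bounded by \eqref{loc} and Lemma \ref{close}. For the second, \eqref{loc} gives $N(R(u))\leq C\Vert u\Vert^{1+1/\kappa}$. Lemma \ref{steer} with $a=R(u)$ and Lemma \ref{log} provide $v$ with $\Vert v\Vert\leq C\Vert u\Vert^{1+1/\kappa}$ and $\End(u\sqcup v)=E(S(u))$. Lemma \ref{lagr} then proves the claim.

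As in the finite-dimensional theory \cite{Bellaiche,Gromov}, we now feed the same controls to both systems. For the first point, choose $u$ and $v$ with
$$
S(u)=a,\quad\Vert u\Vert\leq2\delta,\qquad S(u\sqcup v)=a',\quad\Vert v\Vert\leq d_\G(a,a')+\delta^2 .
$$
By Lemma \ref{lagr}, $d_{SR}(\End(u),\End(u\sqcup v))\leq d_\G(a,a')+C\delta^2$. By \eqref{key}, these two diffeomorphisms are within $C\delta^{1+1/\kappa}$ of $E(a)$ and $E(a')$, respectively.

For the second point, Lemma \ref{steer} gives $u$ with $\Lambda(u)=a$ and $\Vert u\Vert\leq C\delta$. Then $\End(u)=E(a)$ and $d_{SR}(E(a),\psi)\leq C\delta$. By Lemma \ref{lagr}, $\psi=\End(u\sqcup v)$ with $\Vert v\Vert\leq d_{SR}(E(a),\psi)+C\delta^2$. Set $a'=\Lambda(u\sqcup v)$. Then $E(a')=\psi$ and, by \eqref{key},
$$
d_\G(a,a')\leq d_\G(S(u),S(u\sqcup v))+C\delta^{1+1/\kappa}\leq\Vert v\Vert+C\delta^{1+1/\kappa}.
$$

For the last assertion, take $a=0$. The second point bounds the infimum from above. We may thus restrict it to elements $a'$ with $d_\G(0,a')\leq2d_{SR}(e,\psi)$, and the first point bounds it from below. \qed

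\paragraph{Step 7: Proof of Theorem \ref{cone}.}
We now assume $(\mathbf{H}_3)$. The mapping $\zeta(x,w)=\theta_x^{-1}(\ep_x(w))$ is uniformly smooth for small $w$. The next lemma is the classical nilpotent approximation at one point (see \cite{Bellaiche}); we include a proof.

\begin{lemma}\label{approx}
For all $x\in M$ and $w\in\cL$, we have $D_{1/\lambda}\zeta(x,\lambda w)\to\pi_xS(w)$ as $\lambda\to0^+$.
\end{lemma}

\begin{proof}
Fix $x$, and set $Z_z=X_{\sigma_xz}$ for $z\in\n_x$. For $y$ near $x$, the mapping $z\mapsto Z_z(y)$ is an isomorphism onto $T_yM$ that sends the sum of the first $j$ layers onto $\Delta_y^j$. Hence $X_i(y)=Z_{\xi_i(y)}(y)$, where $\xi_i(y)$ lies in the first layer and $\xi_i(x)=X_i(x)$. For the same reason Lemma \ref{cartan} applies, with $\theta=\theta_x$. If $z$ and $z'$ have degrees $i$ and $j$, then $\mu_y(z,z')$ has no component of degree larger than $i+j$. At $y=x$, its component of degree $i+j$ is the bracket of $z$ and $z'$ in $\n_x$, because $\beta_x\sigma_x$ is unipotent. Therefore
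$$
D_{1/\lambda}\,\mu_{\theta_x(\tau D_\lambda z)}(D_\lambda\,\cdot\,,D_\lambda\,\cdot\,)
$$
extends smoothly to $\lambda=0$, where it is the bracket of $\n_x$. By \eqref{W}, the operator $A^\lambda(z)=D_{1/\lambda}A(D_\lambda z)D_\lambda$ converges, in the $\mathcal{C}^1$ topology on bounded sets, to the operator $A_0(z)$ of $\n_x$.

The trajectory from $x$ with control $\lambda w$ is $\theta_x(D_\lambda z(t))$, where
$$
A^\lambda(z)\dot z=\sum_iw_i\,\xi_i(\theta_x(D_\lambda z)),\qquad z(0)=0 .
$$
The limit equation is $A_0(z)\dot z=\pi_xw$. It is the image of \eqref{nil} under the morphism $\pi_x$, so its solution ends at $\pi_xS(w)$. We conclude by continuous dependence on $\lambda$.
\end{proof}

For $\Vert u\Vert\leq c$, set $\zeta(u)(x)=\zeta(x,u(x))$, so that $\End(u)=\Theta(\zeta(u))$. By Lemma \ref{approx}, we may apply Lemma \ref{subst} to $\zeta_j-\pi S_j$ with $m=j+1$. This gives
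\begin{equation}\label{zeta}
\Vert\zeta_j(u)-\pi S_j(u)\Vert_\alpha\leq C\Vert u\Vert_\alpha^{j+1},
\end{equation}
and in particular $N(\zeta(u))\leq C\Vert u\Vert$. By Lemma \ref{lagr}, every $\varphi$ with $d_{SR}(e,\varphi)$ small is therefore $\Theta(z)$, for a unique $z$ in the domain of the chart, and $N(z)\leq Cd_{SR}(e,\varphi)$. Conversely, if $N(z)$ is small, then $d_{SR}(e,\Theta(z))\leq CN(\sigma z)\leq CN(z)$ by Theorem \ref{ballbox}. This proves the first point.

The morphism $\pi:(\G,d_\G)\to(\widehat{\mathcal{D}},\hat d)$ is $1$-Lipschitz. Since $z=\pi\sigma z$ and $N(\pi S(u))\leq C\Vert u\Vert$, we have $\hat d(0,z)\asymp N(z)$. By \eqref{zeta} and Lemma \ref{close},
$$
d_\G(\sigma\pi S(u),\sigma\zeta(u))\leq C\Vert u\Vert^{1+1/\kappa}.
$$
Applying $\pi$ on the one hand, and the first point of Theorem \ref{sharp} on the other, we obtain
\begin{equation}\label{key2}
\hat d(\pi S(u),\zeta(u))+d_{SR}(\Theta(\pi S(u)),\End(u))\leq C\Vert u\Vert^{1+1/\kappa}.
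\end{equation}

Let $z$ and $z'$ be as in the second point. Choose $u$ and $v$ with $\pi S(u)=z$, $\pi S(u\sqcup v)=z'$, $\Vert u\Vert\leq2\delta$ and $\Vert v\Vert\leq\hat d(z,z')+\delta^2$. Lemma \ref{lagr} and \eqref{key2}, applied to $u$ and $u\sqcup v$, give
$$
d_{SR}(\Theta(z),\Theta(z'))\leq\hat d(z,z')+C\delta^{1+1/\kappa}.
$$
In the other direction, the first point and Lemma \ref{lagr} provide new controls $u$ and $v$ with $\End(u)=\Theta(z)$, $\End(u\sqcup v)=\Theta(z')$, $\Vert u\Vert\leq C\delta$ and $\Vert v\Vert\leq d_{SR}(\Theta(z),\Theta(z'))+C\delta^2$. Then $z=\zeta(u)$ and $z'=\zeta(u\sqcup v)$, so \eqref{key2} gives
$$
\hat d(z,z')\leq\hat d(\pi S(u),\pi S(u\sqcup v))+C\delta^{1+1/\kappa}\leq\Vert v\Vert+C\delta^{1+1/\kappa}.
$$
This proves the second point.

Finally, fix a radius $\ell>0$. For small $\delta$, the mapping $D_{1/\delta}\circ\Theta^{-1}$ is defined on the ball of center $e$ and radius $\ell$ for $d_{SR}/\delta$, and sends $e$ to $0$. By the two points above, it changes distances by $\mathrm{O}(\delta^{1/\kappa})$, and its image contains the ball of $\widehat{\mathcal{D}}$ of center $0$ and radius $\ell-\mathrm{O}(\delta^{1/\kappa})$. This is the pointed Gromov-Hausdorff convergence. \qed

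\end{document}
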